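# A Short Proof of Mean-Square Nash Equilibrium Seeking under Semi-Markov Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Chen, Qin and Dang for event-triggered Nash Equilibrium (NE) seeking by disturbed second-order players over semi-Markov switching topologies. The analysis of the network is reduced to two facts: (1) their matrix inequality, evaluated at one vector, says that a sampling step without a switch is a contraction; (2) a short time window rarely contains two switches. For strongly monotone Lipschitz games, under their matrix inequalities and for a small time-scale parameter, this gives exponential mean-square convergence. No Lyapunov–Krasovskii functional, Dynkin formula or singular perturbation theorem is needed. Two gain conditions of the original statement must be corrected: the gradient gain must be bounded using the Lipschitz constant of the whole pseudo-gradient, and the supertwisting gains must produce sliding. Finally, counterexamples show that neither correction can be omitted, and that the original consensus theorem can fail when the time-scale parameter is not small.

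## I. Introduction

Distributed NE seeking asks selfish players to reach an equilibrium while communicating only with their neighbors. A standard design lets each player estimate all actions by a fast leader-follower protocol [2]. Recently, Chen, Qin and Dang [1] adapted this design to second-order players with disturbances, semi-Markov switching and sampled-data event-triggered communication. Their main result [1, Theorem 4.2] asserts mean-square stability under matrix inequalities of the type used in [3].

The proof in [1], the only one known to us, rewrites the estimator as a delay equation. It differentiates a three-part Lyapunov–Krasovskii functional with the weak infinitesimal operator. It then applies Jensen's inequality, the reciprocally convex inequality of [4] and Dynkin's formula. The coupling with the players is referred to an external singular perturbation result.

More direct viewpoints are available for related systems. Periodic event-triggered control can be studied at the sampling instants [5], and functionals for sampled-data systems are related to discrete-time Lyapunov functions in [6]. Stable modes remain stable under statistically slow switching [7], and dwell-time conditions control switches between samples [8]. We use these ideas together with the usual sum of a slow and a fast Lyapunov function [9, Ch. 11]. The new step is to read the required contraction directly off the matrix inequality of [1].

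For disturbance rejection, [1] uses the supertwisting scheme of Levant [10]. We include a short convergence proof, in the spirit of the majorant curves of [11], under the gain condition of Seeber and Horn [12].

The contributions are as follows.

- A self-contained proof of [1, Theorem 4.2], with the two corrections below, is given. Its core is one substitution and Gronwall's inequality. The matrix inequalities are those of [1], the transition rates may be unbounded, and the conclusion is strengthened to exponential decay.
- The printed statement cannot be proved verbatim. Its proof treats $\max_i l_i$, the largest Lipschitz constant of an individual gradient, as a Lipschitz constant of the pseudo-gradient. It also takes sliding to occur for every $k_{i2}>0$. We assume exactly the two properties that the proof uses, give a gain condition for sliding, and show that convergence can fail without either property.
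- The intermediate consensus result [1, Theorem 4.1] is recovered for small values of the time-scale parameter, the range used by the main theorem. Without that restriction it is shown to be false.

Algorithm 1 of [1] and the extension to disconnected graphs in [1, Corollary 4.1] are not treated.

Section II states the model, and Section III gives two estimates that do not involve switching. Section IV proves the main theorem. Section V contains the counterexamples, which the proof does not use. Section VI concludes.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $|x|_M^2=x^{\rm T}Mx$, and $\operatorname{col}$ for stacking. The maps $\operatorname{sgn}$ and $\operatorname{sig}^{1/2}(s)=|s|^{1/2}\operatorname{sgn}(s)$ act componentwise.

The *data* are the game, the graphs, the switching law, the gains, the trigger parameters and the matrices $P_m,Q,U,R,S$ introduced below. The letters $c,C$ denote positive constants that depend only on the data and may change from line to line. In particular, they do not depend on $\varepsilon$, $h$ or the initial state. A constant $C_T$ may also depend on a parameter $T$.

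### B. Graph Theory and Switching

Each mode $m$ in a finite set $\mathbb S$ carries a connected undirected graph on $N\ge2$ nodes, with weights $a_{ij}(m)$ and Laplacian $L(m)$. The matrix

$$H_m=\big(L(m)\otimes I_N+\operatorname{diag}\{a_{11}(m),a_{12}(m),\dots,a_{NN}(m)\}\big)\otimes I_n$$

is symmetric positive definite.

The active mode $r(t)$ is a right-continuous semi-Markov process with transition rates $\iota_{mm'}(\vartheta)$, where $\vartheta$ is the time since the last jump. Given the history up to a jump, the next sojourn time has a law that depends only on the mode entered. Sojourn times are positive, so

$$\varpi(\Delta):=\max_{m\in\mathbb S}\Pr\{\text{a sojourn in }m\text{ lasts at most }\Delta\}\to0\quad\text{as }\Delta\to0.\tag{1}$$

### C. Problem Description

Player $i$ has position $x_i\in\mathbb R^n$, velocity $v_i$ and cost $f_i(x)$, where $x=\operatorname{col}(x_1,\dots,x_N)$. The pseudo-gradient is $F=\operatorname{col}(\nabla_1f_1,\dots,\nabla_Nf_N)$.

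**Assumption 2.1.** Each $f_i$ is continuously differentiable and convex in $x_i$. The map $F$ is $\mu$-strongly monotone and $l$-Lipschitz.

The unique zero $x^*$ of $F$ is then the NE. If each $\nabla_if_i$ is $l_i$-Lipschitz, one may take $l^2=\sum_il_i^2$, so this is the same class of games as in [1].

**Assumption 2.2.** Each disturbance $\omega_i$ is Lipschitz, with $D_i:=\|\dot\omega_i\|_\infty$.

Algorithm 2 of [1] drives the players by

$$\begin{aligned}
&\dot x_i=v_i,\qquad \dot v_i=u_i^0-k_{i2}\operatorname{sig}^{1/2}(s_i)+\phi_i+\omega_i,\qquad u_i^0=-k_1\nabla_if_i(y^i)-v_i,\\
&\dot\phi_i=-k_{i3}\operatorname{sgn}(s_i),\qquad s_i=v_i-v_i(0)-\int_0^tu_i^0,
\end{aligned}\tag{2}$$

with solutions in the sense of Filippov. Here $y^i=\operatorname{col}(y^i_1,\dots,y^i_N)$ is player $i$'s estimate of $x$. Let $\hat y^i$ be its last broadcast value and $h>0$ the sampling period. For $t\in[qh,(q+1)h)$,

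$$\varepsilon\dot y^i_j=-k_4(r(t))\Big(\sum_{k}a_{ik}(r(t))(\hat y^i_j-\hat y^k_j)+a_{ij}(r(t))(\hat y^i_j-x_j(qh))\Big).$$

Put

$$z=\operatorname{col}(x-x^*,v),\quad \delta=y-\mathbf 1_N\otimes x,\quad e_q=\hat y-y(qh),\quad w_q=\delta(qh)+e_q,\quad A_m=k_4(m)H_m.$$

The estimator then reads

$$\dot\delta=-\varepsilon^{-1}A_{r(t)}w_q-\mathbf 1_N\otimes v.\tag{3}$$

Given $\Phi\succ0$ and $\zeta_i>0$, player $i$ broadcasts at time $0$, and at time $qh$ if $|(e_q)_i|_\Phi^2>\zeta_i|(H_{r(qh)}w_q)_i|_\Phi^2$. A broadcast resets $(e_q)_i$ to zero. As in [1, Appendix A], no player meets this condition once all broadcasts at $qh$ have been made. Hence

$$|e_q|_W\le|w_q|_{G_{r(qh)}},\qquad W=I_N\otimes\Phi,\quad G_m=H_m(\operatorname{diag}\{\zeta_i\}\otimes\Phi)H_m.\tag{4}$$

### D. Matrix Inequalities

Fix matrices $P_m,Q,U,R\succ0$ and $S$, all of order $N^2n$, such that

$$\mathcal R:=\begin{bmatrix}R&S\\S^{\rm T}&R\end{bmatrix}\succ0.$$

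The Kronecker structure imposed on them in [1] is not needed. Let $d=h/\varepsilon$. For $\xi=(\xi_1,\xi_2,\xi_3,\xi_4)$, write $w=\xi_2+\xi_4$ and $g=-A_mw$, and define

$$\begin{aligned}
\Psi_m(\xi)={}&\xi_1^{\rm T}\Gamma_m\xi_1+2\xi_1^{\rm T}P_mg+|\xi_1|_{Q+U}^2-|\xi_3|_Q^2+d^2|g|_R^2\\
&-|\operatorname{col}(\xi_2-\xi_3,\xi_1-\xi_2)|_{\mathcal R}^2+|w|_{G_m}^2-|\xi_4|_W^2,
\end{aligned}$$

where $\Gamma_m=\sum_{m'}\lambda_{mm'}P_{m'}$. The symbols $\lambda_{mm'}$ are not defined explicitly in [1]. Its Appendix A uses them as the transition rates in the fast time $t/\varepsilon$, so we take $\lambda_{mm'}=\varepsilon\,\iota_{mm'}(\vartheta)$.

By a Schur complement, the inequalities of [1, Theorem 4.1] are $\mathcal R\succ0$ and

$$\Psi_m(\xi)<0\qquad\text{for all }\xi\ne0,\ m\in\mathbb S.\tag{5}$$

We need (5) at only one value of $\vartheta$ for each mode, and we fix these values as part of the data.

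## III. Estimates without Semi-Markov Switching

The first lemma provides the time $T_{\max}$ after which the disturbances are rejected.

**Lemma 3.1.** *Under Assumption 2.2, suppose $k_{i3}>D_i$ and $k_{i2}>\sqrt{k_{i3}+D_i}$ for all $i$. Then there is a deterministic $T_{\max}<\infty$ such that $s_i(t)=0$ for all $i$ and all $t\ge T_{\max}$.*

*Proof.* Take one coordinate, drop the index $i$, and put $p=\phi+\omega$. Then

$$\dot s=-k_2\operatorname{sig}^{1/2}(s)+p,\qquad\dot p=-k_3\operatorname{sgn}(s)+\dot\omega,\qquad s(0)=0.\tag{6}$$

Let $\gamma=\sqrt{k_3+D}/k_2<1$. An *excursion* is a maximal interval $(t_1,t_2)$ on which $s\ne0$. We claim that

$$t_2-t_1\le\frac{2|p(t_1)|}{k_3-D},\qquad|p(t_2)|\le\gamma|p(t_1)|.\tag{7}$$

By symmetry let $s>0$, and put $\alpha=k_2\sqrt s$. Then $\dot s\le p(t_1)-\alpha-(k_3-D)(t-t_1)$. This gives the first bound, and also $\alpha\le p(t_1)$.

Since $p(t_2)=\dot s(t_2)\le0$, the decreasing function $p$ vanishes at some $t'\in(t_1,t_2]$. On $(t',t_2)$, the function $\beta=-p/\gamma\ge0$ satisfies $\dot\beta\le\gamma k_2^2$, while $\dot\alpha\le-\gamma k_2^2(\alpha+\beta)/(2\alpha)$. Therefore

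$$\frac{\rm d}{{\rm d}t}(3\alpha^2+2\alpha\beta+3\beta^2)\le-\frac{\gamma k_2^2}{\alpha}(\alpha-\beta)^2\le0.$$

Hence $\beta(t_2)\le\alpha(t')\le p(t_1)$, which proves (7).

Every zero of $s$ with $p\ne0$ is isolated and starts an excursion. Summing (7), we find that $(s,p)$ reaches the origin by time $2|p(0)|/((k_3-D)(1-\gamma))$.

Suppose that $(s,p)$ vanishes at some $t''$ but nowhere on an interval just after $t''$. By (7), no excursion starts at $t''$, so the zeros of $s$ accumulate at $t''$ from the right. Again by (7), $|p|$ increases along these zeros as they approach $t''$. This contradicts $p(t'')=0$, so $(s,p)$ stays at the origin. ∎

The second lemma uses the Lyapunov function of [1, Theorem 3.1].

**Lemma 3.2.** *Under Assumption 2.1, let $0<k_1<\mu/l^2$ and $V=|x-x^*+v|^2+|v|^2$. On any interval where all $s_i$ vanish,*

$$|\dot z|\le C(|z|+|\delta|),\qquad\dot V\le-cV+C|\delta|^2.\tag{8}$$

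*Proof.* On such an interval $\dot v_i=u_i^0$. Thus $\dot v=-k_1F(x)-v+\rho$ with $|\rho|\le k_1l|\delta|$, which gives the first bound. With $\tilde x=x-x^*$,

$$\dot V\le-2\big(k_1\mu|\tilde x|^2-2k_1l|\tilde x||v|+|v|^2\big)+C|z||\delta|.$$

The form in parentheses is positive definite because $k_1l^2<\mu$. Since $V$ is comparable to $|z|^2$, Young's inequality gives the second bound. ∎

## IV. Distributed NE Seeking with Semi-Markov Switching

With the mode and the positions frozen, one sampling step of (3) sends an error $b$ to $b-dA_m(b+e)$. We evaluate (5) at the midpoint of this step.

**Lemma 4.1.** *There is $\varepsilon_0\in(0,1]$, depending only on the data, with the following property. If $\varepsilon\le\varepsilon_0$ and (5) holds, then $d\le C$, and whenever $|e|_W\le|b+e|_{G_m}$,*

$$|b-dA_m(b+e)|_{P_m}\le {\rm e}^{-cd}|b|_{P_m},\qquad|b+e|\le C|b|.\tag{9}$$

*Proof.* Since $\Gamma_m=O(\varepsilon)$, we can choose $\varepsilon_0$ so that $\Gamma_m\succeq-U/2$. Put $\nu=-\frac d2A_m(b+e)$ and take

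$$\xi=(b+\nu,\ b,\ b+\nu,\ e).$$

In $\Psi_m(\xi)$ the $Q$-terms cancel, and the last two terms have a nonnegative sum. Since $g=2\nu/d$,

$$2\xi_1^{\rm T}P_mg=\frac{|b+2\nu|_{P_m}^2-|b|_{P_m}^2}{d},\qquad d^2|g|_R^2-|\operatorname{col}(-\nu,\nu)|_{\mathcal R}^2=|\operatorname{col}(\nu,\nu)|_{\mathcal R}^2.$$

Thus $\Psi_m(\xi)\le0$ gives

$$\frac{|b+2\nu|_{P_m}^2-|b|_{P_m}^2}{d}\le-\tfrac12|b+\nu|_U^2-|\operatorname{col}(\nu,\nu)|_{\mathcal R}^2\le-2c|b|_{P_m}^2.$$

This proves the contraction. Taking $e=0$ and $b\neq0$ also shows that $2cd\le1$.

Finally, (5) at $\xi=(0,0,0,\xi_4)$ gives $G_m\prec W$. So $G_m\preceq\theta^2W$ for some $\theta\in(0,1)$ depending only on the data. Then $|b+e|_W\le|b|_W+\theta|b+e|_W$, which proves the second bound. ∎

We can now prove the main result.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold and $0<k_1<\mu/l^2$. Suppose that all $s_i$ vanish after a deterministic time $T_{\max}$, as they do under the gain conditions of Lemma 3.1. Then there is $\varepsilon^*>0$ such that, for every $\varepsilon\in(0,\varepsilon^*]$ and every $h>0$ for which (5) holds,*

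$$\mathbb E\big[|z(t)|^2+|\delta(t)|^2\big]\le C{\rm e}^{-c(t-t_*)}\,\mathbb E\big[|z(t_*)|^2+|\delta(t_*)|^2\big]<\infty,\qquad t\ge t_*,$$

*where $t_*=h\lceil T_{\max}/h\rceil$.*

*Proof.* Let $\varepsilon\le\varepsilon_0$. Let $T\ge1$ be a constant to be chosen, and put $\Delta=h\lceil T/d\rceil$. Since $d\le C$, we have $\varepsilon T\le\Delta\le C\varepsilon T$. Consider a window $[t_0,t_1]$ of length $\Delta$ that starts at a sampling instant $t_0\ge t_*$. Write $X=|z(t_0)|+|\delta(t_0)|$.

*Step 1: Bounds valid for every switching path.* By (3), (4) and (9),

$$|\dot\delta(t)|\le C\varepsilon^{-1}|\delta(qh)|+C|z(t)|,\qquad t\in[qh,(q+1)h).$$

Combine this with the first bound in (8). Apply Gronwall's inequality first to the running maximum of $|z|+|\delta|$, and then to that of $|\delta|$. Throughout the window, we obtain

$$|z|\le C_TX,\qquad|\delta|\le C_T\big(|\delta(t_0)|+\varepsilon X\big).\tag{10}$$

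*Step 2: The estimation error contracts.* Let $E_q=|\delta(qh)|_{P_{r(qh)}}$. Integrating (3) and using (9) and (10),

$$E_{q+1}\le K_q\,{\rm e}^{-cd}E_q+C_ThX.$$

Here $K_q=1$ if $r$ has no jump in $(qh,(q+1)h]$. Otherwise we may take $K_q=C$, because $d\le C$ and $|w_q|\le C|\delta(qh)|$. If $r$ jumps at most once in $(t_0,t_1]$, iteration therefore gives

$$|\delta(t_1)|\le C{\rm e}^{-cT}|\delta(t_0)|+C_T\varepsilon X.$$

Fix $T$ so that $C{\rm e}^{-cT}\le1/4$.

Two jumps can occur in $(t_0,t_1]$ only if the sojourn that begins at the first jump after $t_0$ lasts at most $\Delta$. Given the history $\mathcal F$ up to $t_0$, this has probability at most $\varpi(\Delta)$. Using (10) on that event,

$$\mathbb E\big[|\delta(t_1)|^2\mid\mathcal F\big]\le\big(\tfrac18+C_T\varpi(\Delta)\big)|\delta(t_0)|^2+C_T\varepsilon^2X^2.\tag{11}$$

*Step 3: Adding the players' error.* By (8) and (10),

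$$V(t_1)\le {\rm e}^{-c\Delta}V(t_0)+C_T\varepsilon|\delta(t_0)|^2+C_T\varepsilon^2X^2.$$

Put $Y=V+|\delta|^2$, so that $X^2\le CY(t_0)$. Adding (11),

$$\mathbb E[Y(t_1)\mid\mathcal F]\le\Big(\max\big\{{\rm e}^{-c\Delta},\ \tfrac18+C_T(\varpi(\Delta)+\varepsilon)\big\}+C_T\varepsilon^2\Big)Y(t_0).$$

By (1) and $\varepsilon\le\Delta\le C_T\varepsilon$, the factor on the right is at most ${\rm e}^{-c\Delta/2}$ for all small $\varepsilon$. Iterate over consecutive windows starting at $t_*$, and use (10) inside each window. This gives the stated decay.

Before $t_*$, the equation for $\dot v$ has the additional term $\dot s$, which is bounded on $[0,t_*]$ by (6). Gronwall's inequality then bounds $z(t_*)$ and $\delta(t_*)$ uniformly over switching paths, so the right-hand side is finite. ∎

The *boundary-layer system* of [1] consists of (3) and the trigger, with $x$ frozen and $v=0$.

**Corollary 4.1.** *There is $\varepsilon^*>0$ such that, if $\varepsilon\le\varepsilon^*$ and (5) holds, the boundary-layer system satisfies $\mathbb E|\delta(t)|^2\to0$ exponentially.*

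*Proof.* For $v=0$, the terms containing $X$ disappear from the bounds on $\delta$ in Steps 1 and 2. For small $\varepsilon$, (11) shows that $\mathbb E|\delta|^2$ is at least halved over each window. ∎

**Remark 4.1.** By Lemma 4.1, the inequalities (5) force $h\le C\varepsilon$. They cannot hold for a fixed $h$ and all small $\varepsilon$. Theorem 4.1 covers every pair $(\varepsilon,h)$ with $\varepsilon\le\varepsilon^*$ for which they do hold.

**Remark 4.2.** The only property of $\Gamma_m$ used is $\Gamma_m\succeq-U/2$. The proof therefore also applies if (5) is imposed with the unscaled rates $\iota_{mm'}$, provided this bound holds for some $\vartheta$ in each mode. This is the case when $P_m$ is independent of $m$. It is also the case for Weibull sojourn times of shape other than $1$, whose rates take arbitrarily small values.

## V. Examples and Counterexamples

### A. A Feasible Choice of Parameters

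Suppose $H_m\preceq5I$ for all $m$. Take

$$k_4=1,\quad d=\tfrac1{10},\quad\zeta_i=\tfrac1{400},\quad P_m=I,\quad R=10I,\quad\Phi=10I,\quad S=0.\tag{12}$$

Then $\Gamma_m=0$ for every switching law. Set $Q=U=0$ for the moment. Substituting $\xi_1=w+(\xi_1-\xi_2)-\xi_4$ and using Young's inequality gives

$$\Psi_m\le-2w^{\rm T}H_mw+\tfrac38|H_mw|^2-2|\xi_1-\xi_2|^2-10|\xi_2-\xi_3|^2-2|\xi_4|^2.$$

This form is negative definite. Hence (5) holds when $Q=U$ is a small positive multiple of $I$. The examples below use these parameters.

### B. The Bound $k_1<\mu/\max_il_i^2$ Is Insufficient

Take three scalar players on a fixed triangle with unit weights, with $\omega_i\equiv\phi_i\equiv s_i\equiv0$. With indices modulo $3$, let

$$f_i=\tfrac14x_i^2+x_i(x_{i+1}-x_{i-1}).$$

Then $\mu=1/2$ and $l_i=3/2$, so $k_1=1/5<2/9$ meets the condition printed in [1].

The linear map $F$ has eigenvalues $1/2$ and $1/2\pm\mathrm i\sqrt3$. The characteristic roots of $\ddot x+\dot x+k_1F(x)=0$ therefore have real parts

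$$-\tfrac12\pm\sqrt{3/20},\qquad-\tfrac12\pm\sqrt{(3+\sqrt{57})/40}.$$

None of these numbers is zero, and one is positive. Solving Lyapunov equations on the stable and unstable subspaces gives a quadratic form $\tilde V(z)$ that takes negative values and whose derivative along the closed loop is at most $-|z|^2+C|\delta|^2$.

Steps 1 and 2 above do not use the upper bound on $k_1$. They also give $|z-z(t_0)|\le C_T\varepsilon X$ on a window. Hence, for all small $\varepsilon$, the function $\tilde Y=\tilde V+|\delta|^2$ satisfies

$$\tilde Y(t_1)-\tilde Y(t_0)\le-\tfrac\Delta2|z(t_0)|^2-\big(\tfrac78-C_T\varepsilon\big)|\delta(t_0)|^2+C_T\varepsilon^2X^2\le0.$$

A solution with $\tilde Y(0)<0$ cannot converge to zero.

### C. The Conditions $k_{i2}>0$ and $k_{i3}>D_i$ Are Insufficient

The need for a further gain condition is known; see [13]. Here is an explicit instance with a bounded disturbance. Let $k_2=1/4$, $k_3=17/32$ and $\psi(\theta)=\sin\theta\,(1-\frac1{16}\sin2\theta)$. Differentiation gives

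$$\psi''+\tfrac14\psi'+\tfrac{17}{16}\psi=\rho\psi,\qquad\rho=\frac{127\sin2\theta+24\sin^2\theta}{256-16\sin2\theta},\qquad|\rho|<1.$$

Define time by $t=\int_0^\theta2|\psi|$, and put

$$s=\psi|\psi|,\qquad p=\psi'+\tfrac14\psi,\qquad\omega=1+\int_0^\theta\rho\psi.$$

These functions solve (6) with $\phi(0)=0$. The disturbance is periodic, because $\rho\psi$ changes sign under $\theta\mapsto\theta+\pi$. Its derivative $\dot\omega=\frac12\rho\operatorname{sgn}\psi$ is continuous, and $|\dot\omega|<1/2<k_3$. Yet $s$ is periodic and nonconstant, so no $T_{\max}$ exists.

Convergence fails as well. If $z$ and $\delta$ tended to zero in mean square, so would $s(t+t')-s(t)=v(t+t')-v(t)-\int_t^{t+t'}u^0$, for every fixed $t'$. This is impossible for a nonconstant periodic $s$.

### D. The Consensus Result Needs Small $\varepsilon$

The proof of [1, Theorem 4.1] uses (4) with the current mode $r(t)$ in place of $r(qh)$. We show that its conclusion can fail for $\varepsilon=1$ and the parameters (12).

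*The network.* Let $\varphi=\pi/200$ and $b_\pm=(\cos\varphi,\pm\sin\varphi)$. Let $\sigma_0$ and $\sigma_\pm$ be the reflections of $\mathbb R^2$ that fix $(1,0)$ and $b_\pm$, respectively. They generate a dihedral group $\mathcal D$ of order $400$, which contains $-I$.

The players are the elements of $\mathcal D$ and one more player $0$, and $n=2$. For $\sigma\in\{\sigma_0,\sigma_+,\sigma_-,-I\}$, the graph $\sigma$ joins each $g\in\mathcal D$ to $g\sigma$ with weight $1$, and to $0$ with a small weight $\eta>0$. These graphs are connected and satisfy $H_\sigma\preceq5I$, so (5) holds.

Suppose player $g$ estimates $x_0$ with error $gu$, where $u\in\mathbb R^2$, and all other errors vanish. The boundary-layer system preserves this form and reduces to

$$\dot u=-B_{r(t)}\hat u,\qquad B_\sigma=(1+2\eta)I-\sigma.$$

At time $qh$, the held value $\hat u$ is reset to $u$ exactly when $|u-\hat u|>|B_{r(qh)}\hat u|/20$.

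*An expanding cycle.* First set $\eta=0$, and let $u=\hat u$ be a nonzero vector in a narrow closed cone $\mathcal K$ around $b_+$. Each phase below includes its final sampling instant.

1. Use $\sigma_0$ for $30$ periods, except that $-I$ is active at the $29$ interior sampling instants. Since $6\sin\varphi<1/10$, a reset occurs only at the end. This phase sends $(u_1,u_2)$ to $(u_1,-5u_2)$.
2. Use $\sigma_-$ for $M$ periods, and then $\sigma_+$ for $M$ periods. Each period multiplies the nonzero component normal to the current mirror by $4/5$, and ends with a reset.

As $M\to\infty$, the linear map of this cycle tends to a rank-one map with range $\mathbb Rb_+$ and eigenvalue $(1+4\sin^2\varphi)(1-2\sin^2\varphi)>1$. Choose $\mathcal K$ narrow and $M$ large. A *round* of sufficiently many cycles then maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$ and more than doubles norms.

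All trigger comparisons above are strict. By compactness, the same conclusion holds when $\eta>0$ is small, the visits to $-I$ have small positive length, and each change of phase is slightly delayed. Fix such a schedule. The conclusion then survives all shifts of its switching times by at most some $\kappa>0$.

*A switching law with transition rates.* Give each of the $J$ stays in a round its own mode, splitting the stay that straddles two rounds. Visit these modes cyclically, with independent sojourn times that are uniform within $\kappa/(2J)$ of their nominal lengths. Take $\kappa$ small enough that these times are positive.

The total timing error of a round is symmetric and at most $\kappa/2$ in size. With probability at least $2^{-j}$, each of the first $j$ rounds has an error opposite in sign to the error accumulated before it. On this event all switching times in those rounds stay within $\kappa$ of the schedule. After $j$ rounds,

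$$\mathbb E|u|^2\ge2^{-j}4^j|u(0)|^2\to\infty.$$

## VI. Conclusion

This paper gave a direct proof of mean-square NE seeking for Algorithm 2 of [1], under its matrix inequalities, the corrected gain conditions and a small time-scale parameter. Evaluated at the midpoint of a sampling step, the matrix inequality gives a contraction. Since a short window rarely contains two switches, this contraction yields exponential convergence of the whole closed loop.

## References

[1] J. Chen, S. Qin and C. Dang, "Robust Nash equilibrium seeking based on semi-Markov switching topologies," arXiv:2504.19229.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] J. Dai and G. Guo, "Event-triggered leader-following consensus for multi-agent systems with semi-Markov switching topologies," *Inf. Sci.*, vol. 459, 2018.

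[4] P. Park, J. W. Ko and C. Jeong, "Reciprocally convex approach to stability of systems with time-varying delays," *Automatica*, vol. 47, 2011.

[5] W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] A. Seuret, "A novel stability analysis of linear systems under asynchronous samplings," *Automatica*, vol. 48, 2012.

[7] D. Chatterjee and D. Liberzon, "On stability of randomly switched nonlinear systems," *IEEE Trans. Autom. Control*, vol. 52, 2007; arXiv:0711.3632.

[8] M. Wakaiki and Y. Yamamoto, "Stability analysis of sampled-data switched systems with quantization," *Automatica*, vol. 69, 2016; arXiv:1509.00540.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[10] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

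[11] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

[12] R. Seeber and M. Horn, "Stability proof for a well-established super-twisting parameter setting," *Automatica*, vol. 84, 2017.

[13] R. Seeber and M. Horn, "Necessary and sufficient stability criterion for the super-twisting algorithm," in *Proc. 15th Int. Workshop on Variable Structure Systems*, 2018.
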